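\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theoremA}{Theorem A}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\DeclareMathOperator{\prox}{prox}

\title{Davis--Yin Splitting for Nonconvex Optimisation:\\ An Elementary Proof of Saddle Point Avoidance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A splitting method applied to a nonconvex problem may converge to a saddle point. Atenas showed that, for weakly convex problems with the strict saddle property, the damped Davis--Yin method does so only from a null set of initial points, provided that the Hessians of the smooth terms satisfy a commutativity and an invariance condition. We give a short, self-contained proof of this theorem. Its key step is one application of the Cauchy--Schwarz inequality, and it uses no stable manifold theorem. The proof needs neither condition on the Hessians, and it covers more parameters, including the undamped method with a small relaxation parameter.
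\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{problem}
\min_{x\in\R^d}\ \varphi(x):=f(x)+g(x)+h(x),
\end{equation}
in which $f$ and $h$ are smooth, $g$ may be nonsmooth, and no term needs to be convex. Atenas \cite{atenas} studied the following damped form of the Davis--Yin (DY) method \cite{davisyin}. Fix a stepsize $\gamma$, a relaxation parameter $\lambda$ and a damping parameter $\alpha$. Starting from $x^0\in\R^d$, compute for $k\geq0$
\begin{equation}\label{DDY}\tag{D-DY}
\left\{\begin{array}{rcl}
z^k&=&x^k+\gamma\nabla f(x^k)\\[2pt]
y^k&=&\prox_{\gamma g}\big(2x^k-z^k-\gamma\nabla h(x^k)\big)\\[2pt]
x^{k+1}&=&(1-\alpha)x^k+\alpha\prox_{\gamma f}\big(z^k+\lambda(y^k-x^k)\big).
\end{array}\right.
\end{equation}
The sequence $(x^k)_{k\geq0}$ is called the \emph{shadow sequence}. The choice $\alpha=1$ gives the original method. The cases $f=0$ and $h=0$ give the forward-backward (FB) and Douglas--Rachford (DR) methods. We work in the following setting.

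\begin{assumption}\label{ass}
The data of \eqref{problem} and \eqref{DDY} are such that
\begin{enumerate}
\item[(i)] $f,h:\R^d\to\R$ are $C^2$, and their gradients are Lipschitz with constants $L_f$ and $L_h$,
\item[(ii)] $g:\R^d\to\R\cup\{+\infty\}$ is proper, lower semicontinuous and $\rho_g$-weakly convex,
\item[(iii)] $0<\gamma<\min\{\rho_g^{-1},(L_f+L_h)^{-1}\}$, $\lambda>0$ and $0<\alpha\leq1$.
\end{enumerate}
\end{assumption}

Throughout, we write
\[
a:=\gamma L_f,\qquad b:=\gamma L_h,\qquad L_1:=1+\frac{1+a+b}{1-\gamma\rho_g},
\]
so that $a+b<1$. The main result of \cite{atenas} is the theorem below; its terminology is recalled in Section~\ref{s:prelim}.

\begin{theoremA}[{\cite[Theorem 3]{atenas}}]
Let Assumption~\ref{ass} hold, and suppose that $\varphi$ has a minimiser and the strict saddle property. Suppose that every strict saddle point $\bar x$, with active manifold $\M$, satisfies
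\begin{equation}\label{commute}
\nabla^2f(\bar x)\nabla^2h(\bar x)=\nabla^2h(\bar x)\nabla^2f(\bar x)
\quad\text{and}\quad
\nabla^2f(\bar x)\,\mathcal T_\M(\bar x)\subseteq\mathcal T_\M(\bar x).
\end{equation}
Let $\alpha<1$ and $\alpha L_2<1$, where $L_2:=(1+a+\lambda L_1)\max\{1,\frac{a}{1-a}\}+\lambda L_1+a$. Then, for almost every $x^0$, the shadow sequence either has no limit or converges to a local minimiser of $\varphi$.
\end{theoremA}

Our goal is a simpler proof of Theorem~A.

\medskip
\noindent\emph{Related work.}
Convergence of the nonconvex DR and DY methods to stationary points is studied in \cite{themelispatrinos,bianzhang,alcantara} and, with vanishing stepsizes, in \cite{atenassolodov}. Saddle point avoidance for gradient descent was deduced from the centre-stable manifold theorem \cite[Theorem III.7]{shub} in \cite{lee,panageas}. Mu\c{s}at and Boumal \cite{musatboumal} replace that manifold by Lipschitz graphs, built with the graph transform, in order to treat varying stepsizes. Davis and Drusvyatskiy \cite{dd} introduced the nonsmooth notion of strict saddle used here and proved avoidance for the damped FB method. Liu and Yin \cite{liuyin} wrote the DY method as a variable metric gradient method. They proved avoidance in the DR and FB cases, where their metric is symmetric, when $g$ is $C^2$ near the stationary points.

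The only proof of Theorem~A that we know is the original one. It imports two substantial results from \cite{dd}: a description of the Jacobian of the FB map, which rests on a perturbation theorem for constrained problems, and a corollary of the centre-stable manifold theorem. It then finds a real unstable eigenvalue on the tangent space \cite[Lemmas 9 and 10, Proposition 5]{atenas}. That step symmetrises a matrix pencil by means of \eqref{commute} and commuting square roots, and then applies Sylvester's law of inertia, Weyl's inequality and a continuity argument.

\medskip
\noindent\emph{Novelty.}
We work on the whole space and do not ask for a real eigenvalue. At a strict saddle point $\bar x$, the Jacobian of the iteration is
\[
I-\alpha\lambda\,(QP)^{-1}E,\qquad P:=I+\gamma\nabla^2f(\bar x),\qquad Q:=I-\gamma\nabla^2(f+h)(\bar x),
\]
where $E$ is symmetric with a negative eigenvalue. This is a linearised form of the variable metric formula of \cite{liuyin}, where the metric is shown to be invertible. Our main observation is that the stepsize bound alone gives
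\[
\langle QPw,w\rangle\geq(1+a)(1-a-b)\|w\|^2,
\]
and that this positivity forces instability whether or not $QP$ is symmetric. The symmetrisation disappears, and \eqref{commute} with it. We also replace the two imported results by short direct arguments, using the implicit function theorem for one and Fubini's theorem for the other. Those two arguments follow known ideas, which we credit where they are used. No result of \cite{atenas} is used in our proofs.

\medskip
\noindent\emph{Structure of the paper.}
Section~\ref{s:prelim} collects definitions, and Section~\ref{s:maps} writes \eqref{DDY} as the iteration of one map. Section~\ref{s:avoid} proves Theorem~\ref{t:escape}, which contains Theorem~A. Section~\ref{s:conv} is a supplement, not needed for Theorem~A, that gives a short proof of the companion convergence theorem of \cite{atenas}. Section~\ref{s:concl} concludes.

\section{Notation and Preliminaries}\label{s:prelim}

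We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm. A \emph{null set} is a set of Lebesgue measure zero. A fixed point $\bar x$ of a map $S:\R^d\to\R^d$ is \emph{unstable} if $S$ is $C^1$ near $\bar x$ and the Jacobian $\nabla S(\bar x)$ has an eigenvalue, possibly complex, of modulus greater than one.

\subsection{Variational Analysis}

Let $\phi:\R^d\to\R\cup\{+\infty\}$ be proper, lower semicontinuous and \emph{$\rho$-weakly convex}, which means that $\phi+\frac\rho2\|\cdot\|^2$ is convex. We denote its limiting subdifferential by $\partial\phi$, and call $x$ \emph{stationary} if $0\in\partial\phi(x)$. If $\gamma\rho<1$, the function $\gamma\phi+\frac12\|\cdot-x\|^2$ is $(1-\gamma\rho)$-strongly convex. Its minimiser $\prox_{\gamma\phi}(x)$ is characterised by
\begin{equation}\label{prox}
y=\prox_{\gamma\phi}(x)\iff x-y\in\gamma\partial\phi(y),
\end{equation}
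and $\prox_{\gamma\phi}$ is Lipschitz with constant $(1-\gamma\rho)^{-1}$ \cite[Proposition 12.19]{rw}. For problem \eqref{problem}, we have $\partial\varphi=\partial g+\nabla(f+h)$ \cite[Exercise 8.8(c)]{rw}.

\subsection{Active Manifolds}

The following definitions are from \cite{dd}. Let $\bar x$ be a stationary point of $\varphi$. A set $\M\ni\bar x$ is an \emph{active manifold} at $\bar x$ if, for some neighbourhood $U$ of $\bar x$, the set $\M\cap U$ is a $C^2$ submanifold on which $\varphi$ is $C^2$, and
\begin{equation}\label{sharp}
\inf\{\|s\|: s\in\partial\varphi(x),\ x\in U\setminus\M\}>0.
\end{equation}
The point $\bar x$ is a \emph{strict saddle point} if it has an active manifold such that $d^2\varphi_\M(\bar x)(u)<0$ for some $u$ in the tangent space $\mathcal T_\M(\bar x)$. The function $\varphi$ has the \emph{strict saddle property} if all its stationary points other than local minimisers are strict saddle points.

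Here the parabolic subderivative $d^2\varphi_\M(\bar x)(u)$ equals $\langle\nabla^2\mathcal L(\bar x)u,u\rangle$, where the Lagrangian $\mathcal L$ is a $C^2$ function that agrees with $\varphi$ on $\M$ near $\bar x$ and has $\nabla\mathcal L(\bar x)=0$ \cite[Section 2.2]{dd}. Let $\psi$ be a local $C^2$ parametrisation of $\M$, with $\psi(0)=\bar x$ and $\nabla\psi(0)$ injective. By the chain rule, the curvature condition says exactly that
\begin{equation}\label{curv}
\nabla^2\Phi(0)\ \text{ has a negative eigenvalue, where }\ \Phi:=\varphi\circ\psi.
\end{equation}

\section{The Shadow Iteration and Solution Maps}\label{s:maps}

From now on, Assumption~\ref{ass} is in force. Define
\[
p:=I+\gamma\nabla f,\qquad q:=I-\gamma\nabla(f+h),\qquad Y:=\prox_{\gamma g}\circ\,q.
\]
Then $I-Y$ is $L_1$-Lipschitz. By \eqref{prox}, $p$ is a bijection with inverse $\prox_{\gamma f}$. It is a $C^1$ diffeomorphism, because $\nabla p$ is symmetric with eigenvalues in $[1-a,1+a]$. In \eqref{DDY} we have $z^k=p(x^k)$, $y^k=Y(x^k)$ and $x^{k+1}=R(x^k)$, where the continuous maps $R$ and $T$ are defined by
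\begin{equation}\label{RT}
R=(1-\alpha)I+\alpha T,\qquad p\circ T=p-\lambda(I-Y).
\end{equation}
Applying \eqref{prox} to $g$ gives
\begin{equation}\label{OC}
y=Y(x)\iff q(x)-q(y)\in\gamma\partial\varphi(y).
\end{equation}
From \eqref{RT} and \eqref{OC},
\begin{equation}\label{fix}
R(x)=x\iff T(x)=x\iff Y(x)=x\iff0\in\partial\varphi(x).
\end{equation}
Finally, let $\ell:=\frac12\|\cdot\|^2-\gamma(f+h)$, so that $\nabla\ell=q$, and put
\begin{equation}\label{model}
m(x,y):=\gamma\varphi(y)+\ell(y)-\ell(x)-\langle q(x),y-x\rangle.
\end{equation}
This is the known Bregman form of the FB subproblem (cf.\ \cite{liupong}). It differs from $\gamma g(y)+\frac12\|y-q(x)\|^2$ by a function of $x$ alone. Hence $m(x,\cdot)$ is $(1-\gamma\rho_g)$-strongly convex, with minimiser $Y(x)$.

The next lemma is the only step towards Theorem~A that uses a bound on $\alpha\lambda$.

\begin{lemma}[Preimages of null sets]\label{l:preimage}
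If $\alpha\lambda L_1<1-a$, then the preimage under $R$ of every null set is null.
\end{lemma}

\begin{proof}
Fix $x,x'\in\R^d$, and write $\Delta S:=S(x)-S(x')$ for any map $S$. Let $P_1$ and $P_2$ be the averages of $\nabla p$ over the segments $[x',x]$ and $[T(x'),T(x)]$. By \eqref{RT}, $P_2\Delta T=P_1(x-x')-\lambda\Delta(I-Y)$, and so
\[
P_2\,\Delta R=\big((1-\alpha)P_2+\alpha P_1\big)(x-x')-\alpha\lambda\,\Delta(I-Y).
\]
Both $P_1$ and $P_2$ are symmetric with eigenvalues in $[1-a,1+a]$. Therefore
\[
(1+a)\|\Delta R\|\geq(1-a-\alpha\lambda L_1)\|x-x'\|.
\]
Thus $R$ has a Lipschitz inverse on its range, and this inverse maps null sets to null sets.
\end{proof}

\section{Saddle Point Avoidance of Shadow Sequences}\label{s:avoid}

\subsection{Three Preliminary Results}

We first describe $Y$ near a strict saddle point. As in \cite[Theorem 4.1]{dd}, smoothness comes from sharpness and quadratic growth. Working in a parametrisation removes the multipliers and the projections. The matrix $E$ below is $\gamma$ times the Hessian of the forward-backward envelope (cf.\ \cite{tsp}), although we do not need this fact.

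\begin{lemma}[The FB map at a strict saddle point]\label{l:FB}
Let $\bar x$ be a strict saddle point of $\varphi$, and let $Q:=\nabla q(\bar x)$. Then $Y$ is $C^1$ near $\bar x$, and $E:=Q\big(I-\nabla Y(\bar x)\big)$ is symmetric with a negative eigenvalue.
\end{lemma}

\begin{proof}
As $x\to\bar x$, we have $Y(x)\to\bar x$ and $q(x)-q(Y(x))\to0$. By \eqref{OC} and \eqref{sharp}, $Y(x)\in\M$ for all $x$ near $\bar x$. Thus $Y(x)=\psi(t(x))$, where $t(\cdot)$ is continuous and $t(\bar x)=0$. Since $t(x)$ minimises $m(x,\psi(\cdot))$, it solves
\[
G(x,t):=\gamma\nabla\Phi(t)+\nabla\psi(t)^\top\big(q(\psi(t))-q(x)\big)=0.
\]
The map $G$ is $C^1$. With $J:=\nabla\psi(0)$, its partial Jacobians at $(\bar x,0)$ are
\[
\nabla_xG=-J^\top Q,\qquad \nabla_tG=K:=\gamma\nabla^2\Phi(0)+J^\top QJ.
\]
The matrix $K$ is the Hessian of $m(\bar x,\psi(\cdot))$ at $0$. It is positive definite, because $J$ is injective and $m(\bar x,\psi(t))\geq m(\bar x,\bar x)+\frac{1-\gamma\rho_g}{2}\|\psi(t)-\bar x\|^2$. By the implicit function theorem, $Y$ is $C^1$ near $\bar x$ and $\nabla Y(\bar x)=JK^{-1}J^\top Q$.

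Hence $E=Q-QJK^{-1}J^\top Q$ is symmetric, and for every $v\in\R^d$,
\begin{align*}
\langle Ev,v\rangle&=\min_\xi\big\{\langle Qv,v\rangle-2\langle J^\top Qv,\xi\rangle+\langle K\xi,\xi\rangle\big\}\\
&=\min_\xi\big\{\gamma\langle\nabla^2\Phi(0)\xi,\xi\rangle+\langle Q(v-J\xi),v-J\xi\rangle\big\}.
\end{align*}
By \eqref{curv}, there is $\xi$ with $\langle\nabla^2\Phi(0)\xi,\xi\rangle<0$. Taking $v=J\xi$ gives $\langle Ev,v\rangle<0$.
\end{proof}

The second result is a special case of classical inertia theory \cite{ostrowski,carlson}. We prove it by the instability argument of Lyapunov and Chetaev.

\begin{lemma}\label{l:inertia}
Let $N,B\in\R^{d\times d}$. Suppose that $\langle Nw,w\rangle>0$ for all $w\neq0$, and that $E=NB$ is symmetric with a negative eigenvalue. Then $B$ has an eigenvalue with negative real part.
\end{lemma}

\begin{proof}
Choose $\kappa>0$ such that $2\langle Nw,w\rangle\geq\kappa\|Nw\|^2$ for all $w$. Let $-\sigma$ be the negative eigenvalue of $E$ closest to zero, and let $v_0$ be a corresponding eigenvector. Then $E^2+\sigma E$ is positive semidefinite. Along $v(t):=e^{-tB}v_0$, the function $\theta:=\langle Ev,v\rangle$ satisfies
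\[
\theta'=-2\langle NBv,Bv\rangle\leq-\kappa\|Ev\|^2\leq\kappa\sigma\theta.
\]
Hence $\theta(t)\leq\theta(0)e^{\kappa\sigma t}$ for $t\geq0$. As $\theta(0)<0$, the norm $\|v(t)\|$ grows exponentially. If all eigenvalues of $B$ had nonnegative real part, $e^{-tB}$ would grow at most polynomially.
\end{proof}

The third result is known, and is usually obtained by constructing a centre-stable manifold or graph \cite{dd,musatboumal}. No construction is needed: it suffices that two orbits cannot both stay near an unstable fixed point if they start apart in an unstable direction. This is the classical invariant cone estimate \cite[Section 6.2]{katok}; two orbits are compared for a similar purpose in \cite{jin}. The final covering argument is that of \cite{panageas}.

\begin{lemma}\label{l:cone}
Let $S:\R^d\to\R^d$ be a continuous map under which preimages of null sets are null. Then the set of points $x$ for which $(S^k(x))_{k\geq0}$ converges to an unstable fixed point of $S$ is null.
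\end{lemma}

\begin{proof}
Let $\bar x$ be an unstable fixed point and $A:=\nabla S(\bar x)$. Split $\R^d=V_+\oplus V_-$ into the $A$-invariant subspaces belonging to the eigenvalues of modulus $>1$ and $\leq1$, so that $V_+\neq\{0\}$. The spectral radius of a linear map is the infimum of its operator norms. Applying this to $(A|_{V_+})^{-1}$ and $A|_{V_-}$ gives $\varepsilon>0$ and norms with
\[
|Av|\geq(1+3\varepsilon)|v|\ \text{ on }V_+,\qquad |Av|\leq(1+\varepsilon)|v|\ \text{ on }V_-.
\]
Put $|v|:=\max\{|v_+|,|v_-|\}$ on $\R^d$, and take a closed ball $D$ around $\bar x$ on which $S-A$ is $\varepsilon$-Lipschitz in this norm. For $x,x'\in D$, the differences $v:=x-x'$ and $w:=S(x)-S(x')$ satisfy $|w-Av|\leq\varepsilon|v|$. Therefore
\[
|v_+|\geq|v_-|\quad\Longrightarrow\quad|w_+|\geq(1+2\varepsilon)|v_+|\geq|w_-|.
\]
Since $D$ is bounded, iterating this implication shows that the closed set $Z:=\bigcap_{k\geq0}S^{-k}(D)$ contains no two distinct points whose difference lies in $V_+$. By Fubini's theorem, $Z$ is null.

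The interiors of countably many such balls $D_j$ cover all unstable fixed points. An orbit converging to one of these points eventually stays in some $D_j$. Hence it starts in the null set $\bigcup_{j,k}S^{-k}(Z_j)$.
\end{proof}

\subsection{Strict Saddle Point Avoidance: Davis--Yin Splitting}

\begin{proposition}[Strict saddle points are unstable]\label{p:unstable}
Let Assumption~\ref{ass} hold. Then every strict saddle point $\bar x$ of $\varphi$ is an unstable fixed point of $R$.
\end{proposition}

\begin{proof}
Put $F:=\gamma\nabla^2f(\bar x)$, $H:=\gamma\nabla^2h(\bar x)$, $P:=I+F$ and $Q:=I-F-H$. By \eqref{fix}, $R(\bar x)=T(\bar x)=\bar x$. By Lemma~\ref{l:FB} and \eqref{RT}, $R$ is $C^1$ near $\bar x$, with
\[
\nabla R(\bar x)=I-\alpha\lambda B,\qquad B:=P^{-1}\big(I-\nabla Y(\bar x)\big),
\]
and $QPB=E$ is symmetric with a negative eigenvalue. Since $\|F\|\leq a$ and $\|H\|\leq b$, every $w\neq0$ satisfies
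\begin{equation}\label{key}
\begin{aligned}
\langle QPw,w\rangle=\langle Pw,Qw\rangle&=\|w\|^2-\|Fw\|^2-\langle w+Fw,Hw\rangle\\
&\geq\big(1-a^2-(1+a)b\big)\|w\|^2=(1+a)(1-a-b)\|w\|^2>0.
\end{aligned}
\end{equation}
Lemma~\ref{l:inertia} with $N=QP$ gives an eigenvalue $\mu$ of $B$ with negative real part. The eigenvalue $1-\alpha\lambda\mu$ of $\nabla R(\bar x)$ then has real part greater than one.
\end{proof}

We can now prove the main result.

\begin{theorem}[Davis--Yin splitting: almost sure escape]\label{t:escape}
Let Assumption~\ref{ass} hold, and suppose that
\begin{equation}\label{param}
\alpha\lambda L_1<1-\gamma L_f.
\end{equation}
Then the set of initial points $x^0$ from which the shadow sequence of \eqref{DDY} converges to a strict saddle point of $\varphi$ is null. If $\varphi$ has the strict saddle property, then for almost every $x^0$ the sequence either has no limit or converges to a local minimiser of $\varphi$.
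\end{theorem}

\begin{proof}
By Lemma~\ref{l:preimage}, we may apply Lemma~\ref{l:cone} to $S=R$. Proposition~\ref{p:unstable} then gives the first claim. As $R$ is continuous, the limit of a convergent shadow sequence is a fixed point of $R$, and so is stationary by \eqref{fix}. The second claim follows.
\end{proof}

\begin{proof}[Proof of Theorem A]
We have $L_2\geq\lambda L_1\big(\frac{a}{1-a}+1\big)=\frac{\lambda L_1}{1-a}$. Hence $\alpha L_2<1$ implies \eqref{param}, and Theorem~\ref{t:escape} applies.
\end{proof}

\begin{remark}[On the hypotheses of Theorem A]\leavevmode
\begin{enumerate}
\item[(a)] For Theorem~A alone, Lemma~\ref{l:inertia} can be omitted. If the two Hessians commute, $N=QP$ is symmetric positive definite. Then $B=N^{-1}E$ is similar to the symmetric matrix $N^{-1/2}EN^{-1/2}$, which has a negative eigenvalue because $E$ does. This also gives the real eigenvalue of \cite[Proposition 5]{atenas}, without the invariance condition. When the Hessians do not commute, there may be no real eigenvalue \cite[Remark 6(c)]{atenas}.
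\item[(b)] Taking $h=0$ gives the DR result \cite[Corollary 2]{atenas}, including the Peaceman--Rachford case $\lambda=2$, again without the invariance condition.
\item[(c)] The value $\alpha=1$ is allowed in \eqref{param}. Thus the undamped DY method avoids strict saddle points whenever $\lambda<(1-\gamma L_f)/L_1$. Since $z^0=p(x^0)$ and $p$ is a Lipschitz bijection, the exceptional points $z^0$ also form a null set.
\end{enumerate}
\end{remark}

\section{Convergence to Local Minimisers}\label{s:conv}

Theorem~A does not assert that a limit exists. In \cite{atenas} this is a separate result, based on descent of an envelope as in \cite{themelispatrinos,alcantara}. We show that the descent follows from a single integration.

Let $\Theta(x):=\min_y m(x,y)$, which is $\gamma$ times the Davis--Yin envelope of \cite{atenas}. Explicitly, $\Theta=M\circ q+\gamma(f+h)-\frac{\gamma^2}{2}\|\nabla(f+h)\|^2$, where $M(w):=\min_y\{\gamma g(y)+\frac12\|y-w\|^2\}$. The scaled Moreau envelope $M$ is $C^1$ with $\nabla M=I-\prox_{\gamma g}$ \cite[Lemma 2.5]{dd}. Hence $\Theta$ is $C^1$, and
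\begin{equation}\label{grad}
\nabla\Theta(x)=\nabla q(x)\big(x-Y(x)\big).
\end{equation}
Let $f$ be $\rho_f$-weakly convex, with $\rho_f\geq0$. Put $\tau:=\alpha\lambda$ and
\begin{equation}\label{c}
c:=\Big(1-\frac\tau2\Big)-2(1-\alpha)a-\frac{\tau\gamma\rho_f}{2}-\frac{1+|1-\tau|}{2}\,b-a(a+b).
\end{equation}

\begin{lemma}[Sufficient descent]\label{l:descent}
For every $x\in\R^d$, the step $u:=R(x)-x$ satisfies
\[
\tau\|Y(x)-x\|\leq2\|u\|\qquad\text{and}\qquad\tau\big(\Theta(x)-\Theta(x+u)\big)\geq c\|u\|^2.
\]
\end{lemma}

\begin{proof}
Put $y:=Y(x)$, $F_t:=\gamma\nabla^2f(x+tu)$, $H_t:=\gamma\nabla^2h(x+tu)$ and $\bar F:=\alpha\int_0^{1/\alpha}F_t\,dt$, so that $\|\bar F\|\leq a$. As $T(x)=x+u/\alpha$, identity \eqref{RT} reads $\tau(y-x)=u+\bar Fu$. This gives the first estimate.

Next, $\Theta(x)-\Theta(x+u)\geq m(x,y)-m(x+u,y)$, and $m(\cdot,y)$ has gradient $\nabla q(w)(w-y)$ at $w$. Hence
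\[
\tau\big(\Theta(x)-\Theta(x+u)\big)\geq\int_0^1\big\langle(I-F_t-H_t)u,\ (1-\tau t)u+\bar Fu\big\rangle\,dt.
\]
The integrand equals
\[
(1-\tau t)\|u\|^2+\langle(\bar F-F_t)u,u\rangle+\tau t\langle F_tu,u\rangle-(1-\tau t)\langle H_tu,u\rangle-\langle(F_t+H_t)u,\bar Fu\rangle.
\]
The integrals of these five terms are bounded below by $\|u\|^2$ times the five terms of \eqref{c}, in order. For the second, use $\bar F-\int_0^1F_t\,dt=\alpha\int_1^{1/\alpha}F_t\,dt-(1-\alpha)\int_0^1F_t\,dt$. For the fourth, use convexity of $t\mapsto|1-\tau t|$.
\end{proof}

Recall that $\Theta$ is a \emph{Kurdyka--{\L}ojasiewicz} (K{\L}) function if, for each $x^\star$, there are $r,\eta>0$ and a continuous concave function $\chi$ on $[0,\eta)$, of class $C^1$ on $(0,\eta)$, with $\chi(0)=0$ and $\chi'>0$, such that
\[
\chi'\big(\Theta(x)-\Theta(x^\star)\big)\,\|\nabla\Theta(x)\|\geq1\quad\text{whenever }\|x-x^\star\|<r\text{ and }0<\Theta(x)-\Theta(x^\star)<\eta.
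\]
If $f$, $g$ and $h$ are semialgebraic, then so is $\Theta$, and it is a K{\L} function by \cite{kurdyka}. The next proof is the standard finite length argument of \cite{absil,abs}.

\begin{theorem}[Davis--Yin splitting: convergence]\label{t:conv}
Let Assumption~\ref{ass} hold. Suppose that $c>0$, that $\varphi$ has bounded sublevel sets, and that $\Theta$ is a K{\L} function. Then every shadow sequence converges to a stationary point of $\varphi$. If, in addition, \eqref{param} holds and $\varphi$ has the strict saddle property, then the limit is a local minimiser for almost every $x^0$.
\end{theorem}

\begin{proof}
Put $u^k:=x^{k+1}-x^k$. Convexity of $\ell$ and Lemma~\ref{l:descent} give $\gamma\varphi(y^k)\leq\Theta(x^k)\leq\Theta(x^0)$. Hence $(y^k)$ is bounded and, by lower semicontinuity of $\varphi$, the values $\Theta(x^k)$ are bounded below. By Lemma~\ref{l:descent}, $u^k\to0$ and $x^k-y^k\to0$. Thus $(x^k)$ has a cluster point $x^\star$, and $\delta_k:=\Theta(x^k)-\Theta(x^\star)$ decreases to zero.

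If some $\delta_k$ vanishes, the sequence is eventually constant. Otherwise, choose $k_0$ with $\delta_{k_0}<\eta$ and $\|x^{k_0}-x^\star\|+\frac4c\chi(\delta_{k_0})<r$. By \eqref{grad} and Lemma~\ref{l:descent}, $\tau\|\nabla\Theta(x^k)\|\leq4\|u^k\|$. So, whenever $k\geq k_0$ and $\|x^k-x^\star\|<r$,
\[
\chi(\delta_k)-\chi(\delta_{k+1})\geq\chi'(\delta_k)(\delta_k-\delta_{k+1})\geq\frac{c\|u^k\|^2}{\tau\|\nabla\Theta(x^k)\|}\geq\frac c4\|u^k\|.
\]
By induction, $\|x^k-x^\star\|<r$ for all $k\geq k_0$, and $\sum_k\|u^k\|<\infty$. In both cases the sequence converges, and its limit is stationary by \eqref{fix}. The last claim follows from Theorem~\ref{t:escape}.
\end{proof}

\begin{remark}[On the stepsize]
Theorem~\ref{t:conv} contains \cite[Theorem 2]{atenas}. Every stepsize allowed there satisfies $C(\gamma,L)>0$ for some $L>\rho_f$ \cite[Remark 3]{atenas}, where, in our notation,
\[
\tau\gamma\,C(\gamma,L)=1-\frac\tau2-2a-\frac{\tau\gamma\rho_fL}{2(L-\rho_f)}-\Big(\frac\tau2+|1-\tau|\Big)b-(1-\alpha)a^2-ab.
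\]
For such a stepsize $c>0$, because
\[
c-\tau\gamma\,C(\gamma,L)=\alpha a(2-a)+\frac{\tau\gamma\rho_f^2}{2(L-\rho_f)}+\max\{\tau-1,0\}\,b\geq0.
\]
If $\alpha\lambda<\frac12$, then both $c>0$ and \eqref{param} hold for all sufficiently small $\gamma$.
\end{remark}

\section{Conclusion}\label{s:concl}

Strict saddle points are unstable for the Davis--Yin method because of inequality \eqref{key}, which holds whenever $\gamma(L_f+L_h)<1$. No relation between the Hessians and the active manifold is needed. The bound on $\alpha\lambda$ in Theorem~\ref{t:escape} serves only to keep preimages of null sets null. It forces $\alpha\lambda<\frac12$, so our avoidance theorem, like Theorem~A, does not cover the choice $\alpha=\lambda=1$. We have not tried to determine the largest admissible range of $\alpha\lambda$.

\end{document}
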